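# Sharp Differentiability and Generic Analyticity of the Probability of Error in Gaussian Linear Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g(B)$ be the Bayes probability of error when an observation from one of $m$ nonsingular normal populations in $R^n$ is compressed by a $k\times n$ matrix $B$ of rank $k<n$. Earlier work determined where $g$ has a Gateaux differential and showed that it has one at every local minimizer. We go beyond the first derivative, for all $m$ and $k$.

At every $B$, the one-sided first order expansion of $g$ has a remainder of order $3/2$. Where the weighted transformed densities are distinct, the gradient is locally Hölder continuous of order $1/2$. Neither exponent can be increased. Moreover, $g$ is real analytic off the zero set of a nonzero analytic function.

For arbitrary priors, means and covariances, the following holds after almost every common perturbation of the covariances. At each local minimizer whose Bayes rule uses all $k$ features, $g$ is analytic and has a positive definite Hessian on the Grassmannian. If $k$ features do better than $k-1$, the optimal subspace is unique. An example shows that the perturbation cannot be omitted, and also disproves a conjecture of Peters.

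## 1. Introduction

Consider $m\ge2$ populations $\pi_i=N(\mu_i,\Sigma_i)$ in $R^n$, with $\Sigma_i$ positive definite and with prior probabilities $\alpha_i>0$. Fix $1\le k<n$. For a $k\times n$ matrix $B$ of rank $k$, write $p_i(y,B)$ for the density of $N(B\mu_i,B\Sigma_iB^T)$. A Bayes rule based on $y=Bx$ errs with probability

$$g(B)=1-\int_{R^k}\max_i\alpha_ip_i(y,B)\,dy .$$

This is a continuous function of the row space of $B$, so it attains a minimum $g_k^*$ on the Grassmannian. We put $g_0^*=1-\max_i\alpha_i$. The Gateaux differential in the direction $C$ is denoted by $\delta g(B;C)$.

Guseman and Walker [4] computed $\delta g$ for two equally likely populations. The main result of Peters [1] is that $\delta g$ exists, and is given by differentiation under the integral sign, for every $m$ when the functions $\alpha_ip_i(\cdot,B)$ are distinct. In [2] he found a necessary and sufficient condition for its existence and proved that it exists at local minimizers; see also Guseman, Peters and Walker [3].

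For $m=2$ and $k=1$, Wu and Hao [5] used a closed formula to show that $g$ is smooth almost everywhere. Their consistency theorem assumes a unique optimal direction, a property which they expect to be typical but do not establish. We know of no earlier result on the higher regularity of $g$, or on the nondegeneracy of its minimizers, for general $m$ and $k$.

This note strengthens the differentiability theorem in three steps.

- Section 2 finds the exact worst-case order of differentiability.
- Section 3 proves that $g$ is analytic outside a proper analytic set.
- Section 4 treats the minimizers, which could a priori lie in that set. After almost every common perturbation of the covariances, the local minimizers that use all $k$ features avoid it and are nondegenerate.

Section 5 shows that the perturbation is needed and considers dependence on the priors. Borrowed methods are credited where they are used.

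## 2. The Order of Differentiability of the Probability of Error

Put $\ell_i(y,B)=\log\alpha_ip_i(y,B)$, a quadratic polynomial in $y$. For fixed $B$, divide the indices into *blocks*, two indices being in the same block when their polynomials are identical. For a block $J$, let $R_J$ be the open set on which its polynomial exceeds those of all other blocks. These sets are disjoint and cover $R^k$ up to a null set. A block and its members are *active* if $R_J\neq\emptyset$.

**Theorem 1:**

(a) *At every $B$ of rank $k$,*

$$g(B+C)=g(B)+g'(B;C)+O(\|C\|^{3/2})\qquad(C\to0),$$

*where*

$$g'(B;C)=-\sum_J\int_{R_J}\max_{i\in J}\alpha_i\,\delta p_i(y,B;C)\,dy .\tag{1}$$

(b) *On the open set where the $\alpha_ip_i(\cdot,B)$ are distinct, $\nabla g$ exists and is locally Hölder continuous with exponent $1/2$.*

(c) *For all $m\ge2$ and $1\le k<n$ there is a problem with distinct priors in which, at some $B$, the remainder in (a) is not $o(\|C\|^{3/2})$. Hence neither exponent can be increased.*

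When all blocks are singletons, (1) is equivalent to the formula of [1], because $\int\delta p_i\,dy=0$.

The proof rests on two lemmas. Put $\rho(y)=1+|y|^2$, and give the polynomials of degree at most two the norm $\|q\|=\sup|q|/\rho$. The letter $K$ denotes constants that may change from line to line.

**Lemma 1:** *For each $c>0$ there is $K$ such that, for all $q\ne0$ of degree at most two and all $\varepsilon>0$,*

$$\int_{\{|q|\le\varepsilon\rho\}}\rho\,e^{-c|y|^2}dy\le K(\varepsilon/\|q\|)^{1/2}.$$

*Proof:* The inequality of Brudnyi and Ganzburg [6] states that, for a convex body $V\subset R^k$ and a set $E\subset V$ of positive measure,

$$\sup_V|q|\le(4k|V|/|E|)^2\sup_E|q| .$$

Let $V$ be the ball of radius $r\ge1$ about the origin, and let $E=V\cap\{|q|\le\varepsilon\rho\}$. Then $\sup_E|q|\le2\varepsilon r^2$, while $\sup_V|q|\ge\|q\|/K$ by equivalence of norms. Thus $|E|\le Kr^{k+1}(\varepsilon/\|q\|)^{1/2}$. Now sum over the shells $r-1\le|y|<r$, $r=1,2,\dots$. ∎

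Let $\Theta$ be the open convex set of $m$-tuples $\theta=(\ell_1,\dots,\ell_m)$ of quadratic polynomials with negative definite quadratic parts. Tuples carry the maximum norm. Define

$$M_\theta=\max_i\ell_i,\qquad F(\theta)=\int_{R^k} e^{M_\theta}dy .$$

The function $F$ is finite and convex, hence locally Lipschitz. Blocks and the sets $R_J$ are defined for $\theta$ as before.

**Lemma 2:** *For every $\theta\in\Theta$,*

$$F(\theta+h)=F(\theta)+\sum_J\int_{R_J}e^{M_\theta}\max_{i\in J}h_i\,dy+O(\|h\|^{3/2}).\tag{2}$$

*Near a tuple with distinct components, the derivative $DF$ exists and is Hölder continuous with exponent $1/2$.*

*Proof:* Put $\varepsilon=\|h\|$. For small $\varepsilon$ we have $e^{M_\theta+\varepsilon\rho}\le Ke^{-c|y|^2}$ with some $c>0$, locally uniformly in $\theta$. Let $E$ be the union of the sets $\{|\ell_i-\ell_j|\le2\varepsilon\rho\}$ over the pairs with $\ell_i\not\equiv\ell_j$.

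For $y\in R_J$ put $b=\max_{i\in J}h_i(y)$, and consider

$$\big|e^{M_{\theta+h}}-e^{M_\theta}(1+b)\big| .$$

Off $E$ we have $M_{\theta+h}=M_\theta+b$, so this is at most $\varepsilon^2\rho^2e^{M_\theta+\varepsilon\rho}$. On $E$ it is at most $2\varepsilon\rho\, e^{M_\theta+\varepsilon\rho}$, since $|M_{\theta+h}-M_\theta|\le\varepsilon\rho$. Integration and Lemma 1 give (2).

Near a tuple with distinct components, the norms $\|\ell_i-\ell_j\|$ are bounded below. There (2) gives $DF(\theta)v=\int e^{M_\theta}v_{i(y)}\,dy$, where $i(y)$ is the maximizing index. Off $E$ this index is the same for $\theta$ and $\theta+h$, and the two integrands differ by at most $\varepsilon\rho^2e^{M_\theta+\varepsilon\rho}\|v\|$. On $E$ they differ by at most $2\rho\, e^{M_\theta+\varepsilon\rho}\|v\|$. Lemma 1 yields $\|DF(\theta+h)-DF(\theta)\|\le K\varepsilon^{1/2}$. ∎

*Proof of Theorem 1:* We have $g=1-F\circ\theta$, where $\theta(B)=(\ell_i(\cdot,B))_i$ is real analytic. Since $F$ is locally Lipschitz, replacing $\theta(B+C)$ by $\theta(B)+D\theta(B)C$ changes $F$ by $O(\|C\|^2)$. Parts (a) and (b) therefore follow from Lemma 2.

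For (c), first take $m=2$, $\alpha=(2/3,1/3)$, zero means and $\Sigma_1=I$. Let $\Sigma_2$ agree with $I$ except that its $(1,1)$, $(1,n)$ and $(n,1)$ entries are $1/4$. Let $B_s$ have rows $e_1+se_n,e_2,\dots,e_k$.

Only the first feature is informative. Its variance under $\pi_2$, divided by its variance under $\pi_1$, is $\sigma^2=\frac14+\frac s2+O(s^2)$. With $\phi$ the standard normal density,

$$g(B_s)=\frac13-\frac23\int\phi(t)\big(e^{\eta-\kappa t^2}-1\big)_+dt,$$

where $\eta=-\log2\sigma=-s+O(s^2)$ and $\kappa=(\sigma^{-2}-1)/2\to3/2$. Thus $g(B_s)=1/3$ for small $s\ge0$, whereas

$$g(B_s)=\frac13-\Big(\frac{8}{9\sqrt{3\pi}}+o(1)\Big)|s|^{3/2}\qquad(s\uparrow0).$$

For $m>2$, add copies of $\pi_1$ with small distinct priors and renormalize. They are never active, so $1-g$ is only multiplied by a constant. ∎

Call $B$ *stationary* if $\delta g(B;C)$ exists and vanishes for all $C$. The next lemma belongs to the theory of [2], [3]. We include its short derivation from (1).

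**Lemma 3:** *Every local minimizer is stationary. If $\delta g(B;C)$ exists for all $C$, and $i,j$ lie in the same active block, then $\alpha_i=\alpha_j$, $\mu_i=\mu_j$ and $(\Sigma_i-\Sigma_j)B^T=0$.*

*Proof:* By (1),

$$g'(B;C)+g'(B;-C)=-\sum_J\int_{R_J}\Big(\max_{i\in J}\alpha_i\delta p_i-\min_{i\in J}\alpha_i\delta p_i\Big)dy\le0 .$$

At a local minimizer both terms on the left are nonnegative, so both vanish.

If $\delta g(B;C)$ exists, the left side is zero. For $i,j$ in one active block, the polynomials $\delta\ell_i$ and $\delta\ell_j$ then agree on an open set, hence everywhere. The two populations already have equal priors, transformed means and transformed covariances. Comparing coefficients gives $C\mu_i=C\mu_j$ and $C\Delta B^T+B\Delta C^T=0$, where $\Delta=\Sigma_i-\Sigma_j$. Since $C$ is arbitrary, $\mu_i=\mu_j$. The choice $C=B\Delta$ gives $B\Delta^2B^T=0$, so $\Delta B^T=0$. ∎

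## 3. Analyticity of the Probability of Error

**Theorem 2:** *For every choice of priors, means and covariances, there is a real analytic function $a\not\equiv0$ on the matrices of rank $k$ such that $g$ is real analytic where $a\ne0$. In particular, $g$ is analytic on an open dense set of full measure.*

The matrices of rank $k<n$ form a connected open set. The theorem is therefore a case of the following statement, whose generality will be needed later.

**Proposition:** *Let $\Omega\subset R^N$ be open and connected, and let $\theta:\Omega\to\Theta$ be real analytic. There is a real analytic $a\not\equiv0$ on $\Omega$ such that $F\circ\theta$ is real analytic where $a\neq0$.*

The method comes from the theory of holonomic functions. Complex powers and dimension counting go back to Bernstein [7], and the elimination step follows Lipshitz [8]. Oaku [9] treats integrals over regions given by polynomial inequalities, and Koyama [10] treats normal probabilities of polyhedra. Our coefficients are not polynomial in the parameter, and the family may lie entirely in a degenerate locus, so we give a direct proof.

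*Proof:* Let $\mathcal O$ be the ring of real analytic functions on $\Omega$. It is an integral domain. Delete repetitions among the functions $\ell_i(z,y)$. The remaining polynomials are distinct for almost every $z$, and for those $z$ the number $F(\theta(z))$ is the sum over $i$ of

$$I(z)=\int_{\{y:\ \ell_i>\ell_j\text{ for all }j\neq i\}}e^{\ell_i(z,y)}dy .$$

Since $F\circ\theta$ is continuous, it suffices to show that each $I$ agrees almost everywhere with an analytic function, off the zeros of a nonzero element of $\mathcal O$.

Fix $i$ and a coordinate $z_\nu$, and write $\partial=\partial/\partial z_\nu$. Put

$$q_j=\ell_i-\ell_j,\qquad f=\prod_{j\ne i}q_j,\qquad u_\lambda=e^{\ell_i}\prod_{j\ne i}(q_j)_+^\lambda ,$$

and let $U$ be the set of $(z,y)$ where all $q_j$ are positive.

*Step 1: a relation for $u_\lambda$.* If $r+|\beta|\le L$, then on $U$

$$\partial^r\partial_y^\beta u_\lambda=Q_{r\beta}\,f^{\lambda-L}e^{\ell_i},$$

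where $Q_{r\beta}$ is a polynomial in $y$ of degree at most $2mL$ with coefficients in $\mathcal O[\lambda]$. Indeed, each differentiation lowers the power of $f$ by one and raises the degree of the polynomial factor by at most $\deg_y f+2\le2m$.

Choose $L$ so large that

$$\binom{L+k+1}{k+1}>\binom{2mL+k}{k}.$$

There are then more pairs $(r,\beta)$ than available monomials in $y$. Hence $\sum c_{r\beta}Q_{r\beta}=0$ for some $c_{r\beta}\in\mathcal O[\lambda]$, not all zero.

For real $\lambda>L$, the function $u_\lambda$ is of class $C^L$. Its derivatives through order $L$ vanish off $U$ and have Gaussian decay in $y$, locally uniformly in $z$. For these $\lambda$,

$$\sum_{r,\beta}c_{r\beta}(z,\lambda)\,\partial^r\partial_y^\beta u_\lambda=0\qquad\text{on }\Omega\times R^k.\tag{3}$$

*Step 2: an equation for $I$.* Among the multi-indices occurring in (3) with a nonzero coefficient, let $\gamma$ have least order. Multiply (3) by $y^\gamma$ and integrate by parts in $y$. Every term with $\beta\ne\gamma$ disappears. With $I_\lambda=\int u_\lambda\,dy$, we obtain

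$$\sum_{r\le L}c_{r\gamma}(z,\lambda)\,\partial^rI_\lambda=0 .\tag{4}$$

After division by a power of $\lambda$, we may assume that the functions $c_{r\gamma}(\cdot,0)$ are not all zero.

Pair (4) with a test function of $z$ and move the derivatives off $I_\lambda$. The resulting expression is holomorphic for $\operatorname{Re}\lambda>0$ and vanishes for real $\lambda>L$, so it vanishes identically. As $\lambda\downarrow0$, $I_\lambda\to I$ pointwise and locally boundedly. Therefore $I$ is a distributional solution of the nontrivial equation

$$\sum_{r\le L}c_{r\gamma}(z,0)\,\partial^rI=0 .\tag{5}$$

*Step 3: regularity.* There is an equation (5) for each $\nu$, of some order $r_\nu\le L$. Work on the open set where none of their leading coefficients vanishes. Divide each equation by its leading coefficient, apply $\partial_\nu^{2L-r_\nu}$, and sum over $\nu$. The result is a homogeneous linear equation for $I$ with analytic coefficients and principal part $\sum_\nu\partial_\nu^{2L}$.

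This equation is elliptic. Every distributional solution of a homogeneous elliptic equation with analytic coefficients is analytic [11, Theorem 8.6.1]. We may thus take $a$ to be the product of the leading coefficients over all $i$ and $\nu$. ∎

## 4. The Probability of Error Near Its Minimizers

Call $B$ *redundant* if there is a vector $w\ne0$ in $R^k$ such that $\partial_w(\ell_i-\ell_j)\equiv0$ for all active $i,j$. A Bayes rule can then be based on $k-1$ linear combinations of the features, so $g(B)\ge g_{k-1}^*$. Otherwise we say that the rule *uses all $k$ features*. Put

$$d(B)=\dim\operatorname{span}\{\mu_i-\mu_j,\ \text{columns of }\Sigma_i-\Sigma_j:\ i,j\text{ active at }B\}.$$

This is the dimension that governs linear sufficiency for the active populations; compare [12].

After a permutation of coordinates, any row space is represented by a matrix $B_X=(I\ \ X)$. A stationary point is *regular* if $g$ is analytic near it and the Hessian of $X\mapsto g(B_X)$ is nonsingular there. This does not depend on the chart.

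Let $\mathcal T$ be the open set of symmetric $n\times n$ matrices $T$ for which every $\Sigma_i+T$ is positive definite. It contains $0$. Write $g_T$ for the probability of error with covariances $\Sigma_i+T$.

**Theorem 3:** *Fix arbitrary priors, means and covariances. For Lebesgue almost every $T\in\mathcal T$, the problem with covariances $\Sigma_i+T$ has the following properties.*

(a) *Every stationary point that is not redundant is regular. This includes every stationary point with $g_T(B)<g^*_{k-1}$.*

(b) *Every local minimizer with $d(B)\ge k$ is regular and has a positive definite Hessian.*

(c) *If $g_k^*<g_{k-1}^*$, exactly one row space minimizes $g_T$, and it is regular.*

The restrictions in (b) and (c) are necessary for every $T$. Lemma 6 shows that a local minimizer with $d(B)<k$ is never isolated. If $g_k^*=g_{k-1}^*$, every $k$-dimensional space containing an optimal $(k-1)$-dimensional one is optimal.

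Four lemmas precede the proof. Sets of lines parallel to $w$ are measured on $w^\perp$. For $k=1$ the single line has measure one.

**Lemma 4:** *Let $q_i$, $i\in A$, be polynomials of degree at most two. Suppose that for each $i$ there is a set of lines parallel to $w$, of positive measure, on the whole of which $q_i\ge q_j$ for all $j\in A$. Then $\partial_w(q_i-q_j)\equiv0$ for all $i,j\in A$.*

*Proof:* The constants $\partial_w^2q_i$ satisfy $\partial_w^2q_i\ge\partial_w^2q_j$ for all $i,j$, so they coincide. On the lines belonging to $i$, the function $q_i-q_j$ is then affine and nonnegative, hence constant. Thus the polynomial $\partial_w(q_i-q_j)$ vanishes on a set of positive measure. ∎

**Lemma 5:** *Fix $B$, and add the same symmetric $k\times k$ matrix $W$ to all transformed covariances. The resulting probability of error is differentiable at $W=0$. Its gradient $H$ is positive definite if $B$ is not redundant.*

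*Proof:* The members of a block remain identical as $W$ varies, so (2) gives differentiability. The derivative of a normal density $p$ with respect to its covariance, in the direction $ww^T$, is $\frac12\partial_w^2p$. For a unit vector $w$, and with $M=\max_i\ell_i$, it follows that

$$w^THw=-\frac12\sum_J\int_{R_J}\partial_w^2e^M\,dy .$$

On almost every line parallel to $w$, each nonzero polynomial $\ell_i-\ell_j$ has finitely many zeros. On such a line $e^M$ is piecewise smooth, and its derivative tends to zero at both ends. Since it is a maximum of smooth functions, its derivative can only jump upward. The integral of its second derivative over the smooth pieces is minus the sum of the jumps. Hence $w^THw\ge0$, and equality forces almost every line to be free of jumps.

On a line without jumps, $M$ is a single polynomial. For if it passed from one quadratic to another, their difference would have a double zero at that point and could not change sign.

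Suppose $w^THw=0$, and let $i$ belong to an active block $J$. The lines meeting $R_J$ have positive measure, and on almost all of them $M=\ell_i$ throughout. By Lemma 4, $B$ is redundant. ∎

**Lemma 6:** *A local minimizer $B$ is redundant if and only if $d(B)<k$. In that case its row space is not an isolated local minimizer.*

*Proof:* Suppose $d(B)<k$. Choose $u\ne0$ such that $u^TB$ annihilates the span defining $d(B)$. For active $i$, neither $w=B\Sigma_iB^Tu$ nor $\partial_w\ell_i=-u^T(y-B\mu_i)$ depends on $i$. So $B$ is redundant.

Conversely, let $B$ be a redundant local minimizer with active set $A$. Multiplying $B$ on the left by an invertible matrix, we may assume $w=e_k$. Let $B'$ consist of the first $k-1$ rows, and let $B_c$ be $B'$ with a row $c$ appended.

For each $i\in A$, there is a Bayes rule for $B$ that depends only on $B'x$ and selects $i$ on a nonempty open set $U_i\subset R^{k-1}$. It is obtained by comparing the active polynomials and breaking ties in favor of $i$. The same rule is available for $B_c$, and has error $g(B)$.

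If $c$ is near the last row of $B$, local minimality now gives $g(B_c)=g(B)$. Since $k<n$, this proves the last assertion of the lemma. It also shows that the rule is a Bayes rule for $B_c$. Hence

$$\ell_i(\cdot,B_c)\ge\ell_j(\cdot,B_c)\quad\text{on }U_i\times R,\quad\text{for all }j .$$

By Lemma 4, $\partial\ell_i(\cdot,B_c)/\partial y_k$ is the same for all $i\in A$. In other words, the conditional law of $cx$ given $B'x$ is the same for these populations.

Under $\pi_i$, the conditional law of $x$ given $B'x=y'$ is a possibly singular normal law $N(b_i+G_iy',\Gamma_i)$. We have shown that $cb_i$, $cG_i$ and $c\Gamma_ic^T$ are independent of $i\in A$ for an open set of $c$. Thus $b_i,G_i,\Gamma_i$ have common values $b,G,\Gamma$, and

$$\mu_i=b+GB'\mu_i,\qquad\Sigma_i=\Gamma+GB'\Sigma_i(B')^TG^T\qquad(i\in A).$$

The span defining $d(B)$ lies in the range of $G$, which has dimension at most $k-1$. ∎

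A map that is merely Hölder continuous can send a hypersurface onto a set of positive measure. The next lemma rules this out for the maps we need. It uses convexity, through a device of Minty [13].

**Lemma 7:** *Let $\Omega\subset R^N$ be open and connected, let $\theta:\Omega\to\Theta$ be analytic, and put $\psi=F\circ\theta$. Let $a\not\equiv0$ be analytic on $\Omega$, and let $\Lambda$ be a $C^1$ map from an open subset of $\Omega\times R^N$ to $R^N$. Then the values $\Lambda(z,\nabla\psi(z))$, taken over the zeros $z$ of $a$ at which this expression is defined, form a null set.*

*Proof:* At each zero of $a$, some partial derivative $\partial^\beta a$ vanishes and has nonzero gradient. The zero set is therefore covered by countably many analytic hypersurfaces. Local analytic changes of variable preserve the hypotheses. So it suffices to consider the set $D$ of points of $\{z_N=0\}$, in a small ball, at which $\psi$ is differentiable.

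Let $z\in D$, and let $\xi$ be a subgradient of $F$ at $\theta(z)$. Subgradients are locally bounded, so throughout the ball

$$\psi(z')\ge\psi(z)+\xi\cdot D\theta(z)(z'-z)-K|z'-z|^2,$$

with $K$ independent of $z$. Differentiability identifies the linear term as $\nabla\psi(z)\cdot(z'-z)$. Interchange $z$ and $z'$ and add the two inequalities. The map $P(z)=\nabla\psi(z)+(2K+1)z$ is then seen to satisfy

$$(P(z)-P(z'))\cdot(z-z')\ge|z-z'|^2\qquad(z,z'\in D).\tag{6}$$

If $P(z)-P(z')$ is parallel to $e_N$, the left side vanishes and $z=z'$. Thus $P(D)$ meets each line parallel to $e_N$ at most once. It is measurable, being the image of a Borel set under a Borel map. By Fubini's theorem it is null.

By (6), the pair $(z,\nabla\psi(z))$ is a Lipschitz function of $P(z)$. The set in the lemma is therefore a locally Lipschitz image of a null subset of $R^N$. ∎

*Proof of Theorem 3:* (a) Finitely many charts cover the Grassmannian, so we work in one of them. Let $\Psi(X,W)$ be the probability of error for the priors $\alpha_i$ and the populations

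$$N(B_X\mu_i,\ B_X\Sigma_iB_X^T+W).$$

Its domain is the open set where these covariances are positive definite. This set is connected, since two points can be joined after adding a large multiple of $I$ to $W$. By the Proposition, $\Psi$ is analytic off the zeros of an analytic function $a\not\equiv0$.

Partition $T$ conformably with $B_X$. Then $g_T(B_X)=\Psi(X,W)$, with

$$W=T_{11}+XT_{12}^T+T_{12}X^T+XT_{22}X^T .\tag{7}$$

Wherever $\Psi$ is differentiable,

$$\nabla_X\,g_T(B_X)=\Psi_X+2\Psi_W\,(T_{12}+XT_{22}).\tag{8}$$

Regard $\Psi$ and $a$ as functions of $z=(X,W,T_{22})$. This variable has $N=n(n+1)/2$ coordinates, exactly as many as $T$. Where $\Psi$ is differentiable and $\Psi_W$ is invertible, define a symmetric matrix $\tau(z)$ by

$$\begin{aligned}
\tau_{22}&=T_{22},\\
\tau_{12}&=-\tfrac12\Psi_W^{-1}\Psi_X-XT_{22},\\
\tau_{11}&=W-X\tau_{12}^T-\tau_{12}X^T-XT_{22}X^T .
\end{aligned}$$

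It has the form $\Lambda(z,\nabla\Psi(z))$ with $\Lambda$ analytic.

Now let $B_X$ be a stationary point of $g_T$ that is not redundant, and let $z$ be given by (7). By Lemma 3, two members of an active block have equal priors and means, and satisfy $(\Sigma_i-\Sigma_j)B_X^T=0$. Their transformed parameters therefore have the same first derivatives with respect to $(X,W)$. By (2), $\Psi$ is differentiable at $z$. By Lemma 5, $\Psi_W$ is positive definite. Equations (7) and (8) now give

$$T=\tau(z).$$

If $a(z)=0$, Lemma 7 places $T$ in a fixed null set.

If $a(z)\ne0$, then $g_T$ is analytic near $B_X$ and $\tau$ is analytic near $z$. Suppose that the Hessian of $g_T$ has a null vector $Y\ne0$. Keeping $T$ fixed, put

$$z(s)=(X+sY,\ B_{X+sY}TB_{X+sY}^T,\ T_{22}).$$

By (8),

$$T_{12}-\tau_{12}(z(s))=\tfrac12\Psi_W^{-1}\,\nabla_Xg_T(B_{X+sY})=O(s^2).$$

By (7), also $T_{11}-\tau_{11}(z(s))=O(s^2)$. Since $z'(0)\ne0$, the derivative of $\tau$ at $z$ is singular. So $T$ is a critical value of $\tau$ on the open set $\{a\ne0,\ \det\Psi_W\ne0\}$. By Sard's theorem these values form a second null set. Outside the two null sets, (a) holds.

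(b) A local minimizer with $d(B)\ge k$ is stationary by Lemma 3 and is not redundant by Lemma 6. By (a) its Hessian is nonsingular, and by minimality it is positive semidefinite.

(c) We use the standard envelope argument. The function

$$V(T)=\min_{BB^T=I}g_T(B)$$

is locally Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. Let $T$ be a point of differentiability at which $g_k^*<g_{k-1}^*$, and let $B$ be any minimizer. It is not redundant.

The function $T'\mapsto g_{T'}(B)$ lies above $V$ and touches it at $T$. By Lemma 5,

$$\nabla V(T)=B^THB$$

with $H$ positive definite. The range of this matrix is the row space of $B$. Every minimizer thus has the same row space, namely the range of $\nabla V(T)$. Regularity follows from Lemma 3 and (a). ∎

## 5. Coinciding Transformed Densities and Dependence on the Priors

Peters [1] conjectured that weighted densities which are distinct in $R^n$ remain distinct after transformation by a minimizing matrix. The following example refutes this. It also shows that "almost every" cannot be replaced by "every" in Theorem 3.

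Take $n=m=3$, $k=1$, equal priors, and

$$\pi_1=N(0,I),\qquad\pi_2=N\big(0,\operatorname{diag}(1,\tfrac98,\tfrac78)\big),\qquad\pi_3=N(e_1,I).$$

A unit row $B=(b_1,b_2,b_3)$ transforms these into $N(0,1)$, $N(0,v)$ and $N(b_1,1)$, where $v=1+(b_2^2-b_3^2)/8$.

Of the first two densities, one is at least $\min(v^{1/2},v^{-1/2})$ times the other. Hence

$$\int(p_2-p_1)_+\,dy\le|v-1|\le(1-b_1^2)/8 .$$

Let $\Phi$ be the standard normal distribution function. Since $\max(p_1,p_2,p_3)\le\max(p_1,p_3)+(p_2-p_1)_+$,

$$3(1-g(B))\le2\Phi(|b_1|/2)+(1-b_1^2)/8,$$

with equality at $B_0=(1,0,0)$. Because $\phi(1/2)>1/3$,

$$2\Phi(1/2)-2\Phi(|b_1|/2)\ge\phi(1/2)(1-|b_1|)\ge(1-b_1^2)/6 .$$

Therefore

$$g(B)-g(B_0)\ge(1-b_1^2)/72 .$$

Thus $B_0$ spans the unique optimal line, and $g(B_0)<g_0^*$. Yet $p_1(\cdot,B_0)=p_2(\cdot,B_0)$, contrary to the conjecture.

Furthermore, if $b_1\neq0$ and $b_2=b_3\neq0$, then $\{1,2\}$ is an active block and $(\Sigma_2-\Sigma_1)B^T\ne0$. By Lemma 3, $g$ is not Gateaux differentiable at such a point. These points accumulate at $B_0$, so $g$ is not even differentiable throughout any neighborhood of its minimizer.

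It was also shown in [1] that $g_k^*$ is a Lipschitz function of the priors. Generically the dependence is analytic, as is that of the optimal subspace. To see this, take $\omega=(\alpha_1,\dots,\alpha_{m-1})$ in the following result.

**Corollary:** *Let the priors, means and covariances depend analytically on a parameter $\omega$ in a connected open subset of a Euclidean space. For almost every $\omega$, almost every admissible $T$ has the following property. If $g_k^*<g_{k-1}^*$ at $(\omega,T)$, then on a neighborhood of $(\omega,T)$ the optimal row space is unique, and both it and $g_k^*$ are real analytic functions.*

*Proof:* In each chart, apply the Proposition to $\Psi(\omega,X,W)$, whose domain is connected as before. This gives a function $a(\omega,X,W)$, and $a(\omega,\cdot,\cdot)\not\equiv0$ for almost every $\omega$.

Fix such an $\omega$, and use $a(\omega,\cdot,\cdot)$ in the proof of Theorem 3. For almost every $T$ with $g_k^*<g_{k-1}^*$, the minimizer is unique, has a nonsingular Hessian, and satisfies $a\neq0$. Near it, the probability of error is therefore jointly analytic in $(\omega,T,X)$.

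By compactness of the Grassmannian, all minimizers for nearby $(\omega,T)$ lie near this one. The analytic implicit function theorem, applied to $\nabla_Xg=0$, completes the proof. ∎

## 6. Concluding Remarks

The differential was introduced in [1] and [4] in order to minimize $g$ numerically. Theorem 1 shows that convergence arguments requiring a Lipschitz gradient do not apply to $g$ in general, even when the priors are distinct. Theorem 3 shows that this difficulty generically disappears near the minimizers that use all $k$ features. At a regular minimizer, Newton's method in the coordinates $X$ is well defined and converges locally at a quadratic rate.

Two limitations remain. The null set in Theorem 3 is not described explicitly, so the theorem does not decide whether a given unperturbed problem belongs to it. Nor does the theorem bound the number of local minimizers.

## REFERENCES

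1. B. C. Peters, *On differentiating the probability of error in the multipopulation feature selection problem*, Report 30, University of Houston, NASA-CR-134217, 1974.
2. B. C. Peters, *On differentiating the probability of error in the multipopulation feature selection problem, II*, Report 31, University of Houston, NASA-CR-134248, 1974.
3. L. F. Guseman, Jr., B. C. Peters, Jr. and H. F. Walker, On minimizing the probability of misclassification for linear feature selection, *Ann. Statist.* 3 (1975), 661–668.
4. L. F. Guseman, Jr. and H. F. Walker, *On minimizing the probability of misclassification for linear feature selection*, JSC Internal Technical Note JSC-08412, 1973.
5. R. Wu and N. Hao, *Quadratic discriminant analysis by projection*, arXiv:2108.09005.
6. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* 7 (1973), 345–356.
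7. I. N. Bernstein, The analytic continuation of generalized functions with respect to a parameter, *Funct. Anal. Appl.* 6 (1972), 273–285.
8. L. Lipshitz, The diagonal of a D-finite power series is D-finite, *J. Algebra* 113 (1988), 373–378.
9. T. Oaku, *Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities*, arXiv:1108.4853.
10. T. Koyama, *Holonomic modules associated with multivariate normal probabilities of polyhedra*, arXiv:1311.6905.
11. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
12. B. C. Peters, Jr., R. Redner and H. P. Decell, Jr., Characterizations of linear sufficient statistics, *Sankhyā Ser. A* 40 (1978), 303–309.
13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.
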